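# The Optimal Price of Privacy in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Published travel times reveal something about the trips of drivers, and they also steer those drivers. We determine how close to equilibrium a differentially private signal can bring a routing game. Suppose that routes have at most $h$ edges and that the Lipschitz constants of the edge costs sum to at most $R$ along each route. We construct a $\mu$-Gaussian differentially private signal under which a driver with $M$ routes loses $O(R\sqrt{h+\log M}/\mu)$ in expectation against her best route. The bound does not involve the total demand, the size of the network, or the number of origin-destination pairs. It is minimax optimal when $h$ and $\log M$ are subject to a common bound. For affine costs the term $h$ disappears, and the bound is optimal for every $M\ge2$. A finite protocol that uses only noisy link counts attains the general bound up to logarithmic factors. Finally, for $n$ atomic drivers and edge costs of slope $O(1/n)$, we efficiently compute a jointly private pure Nash equilibrium with error $\tilde O(h^{3/2}/(\mu n))$, which is optimal up to logarithmic factors. Earlier methods gave $n^{-1/3}$, or $n^{-1/2}$ in time exponential in the size of the network.

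## I. Introduction

A traffic operator that publishes travel times is part of a feedback loop. Its measurements depend on the origins and destinations of drivers, which are private. The drivers react to what is published, and their reactions are measured in turn. Noise added for privacy therefore changes the traffic itself.

Dong, Krichene, Bayen and Sastry [1] studied this loop for populations that run mirror descent on noisy path costs. Their dynamics converge, but their privacy parameter grows with every iteration, and they observe that the guarantee eventually becomes trivial. This leaves the underlying design question open: *with a fixed total privacy budget, how close to equilibrium can traffic be brought?*

One might expect the answer to deteriorate with the size of the system. At equilibrium, a population splits among routes of equal cost. An arbitrarily small error in the published costs can send all of it onto one route, causing delays proportional to the total demand. Moreover, noise on one edge displaces traffic on other edges, so errors from the whole network can accumulate on a single route.

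We show that neither effect has to be paid for. The operator publishes a short trajectory of cost vectors, and each population splits its mass according to the time for which each route is shortest. The trajectory is a stationary, reversible diffusion. Reading it forwards and backwards in time expresses the error on each edge through two Brownian motions attached to that edge alone. The rest of the network cancels from the formula.

This gives the optimal equilibrium error up to a universal constant (Theorem 1 and Corollary 1). The matching lower bounds hold even when all other drivers have fixed routes. In the worst case, then, the feedback costs only a constant factor. We also give a day-to-day protocol for an operator who sees only link counts (Theorem 2), and extend the result to atomic drivers (Theorem 3).

Unlike [1], we design the signal, and our drivers respond to it by choosing shortest routes. As in [1], privacy concerns what the operator releases. It does not protect against an adversary who measures the physical flows exactly.

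Section II covers earlier work and privacy tools, and Section III defines the game. Section IV introduces the dynamics and bounds their equilibrium error. Section V proves that they are private. Section VI treats atomic drivers, Section VII gives the lower bounds, and Section VIII concludes.

## II. Differential privacy

### A. Previous work

Differential privacy is due to Dwork et al. [2]; we use its Gaussian form [3]. Kearns et al. [4] introduced *joint* differential privacy, under which a player's recommendation may depend freely on her own data. For general $n$-player games in which each player has influence $1/n$, they showed that a private equilibrium computation cannot beat error $n^{-1/2}$, up to logarithmic factors.

Besides [1], the closest results concern congestion games with $m$ edges and costs of slope $O(1/n)$. Rogers and Roth [5] compute jointly private pure equilibria with error $\tilde O(\mathrm{poly}(m)(\epsilon n)^{-1/3})$. Cummings et al. [6] treat the larger class of $m$-dimensional aggregative games. They obtain error $\tilde O((\epsilon n)^{-1/2}+m/(\epsilon n))$ in time exponential in $m$.

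Another line of work bounds an aggregate objective rather than each driver's incentive to deviate [7]–[10]. In particular, Hsu et al. [7] average best responses to prices generated by noisy dual gradient descent, with error linear in the number of coupling constraints. Our Algorithm 1 is a proximal variant of their method. Our contribution there is an analysis by stationarity, which removes the polynomial dependence on the network size.

We borrow several other ideas.

- Gopi, Lee and Liu [11] proved the privacy of strongly log-concave sampling. Langevin diffusion was used for private optimization in [12].
- The forward-backward decomposition is due to Lyons and Zheng [13]. Concentration for contracting chains is studied in [14].
- Deriving joint privacy from a public signal is the billboard argument of [5], [15].
- Our rounding combines linear tilts, as in stochastic localization [16], with negative feedback, as in the self-balancing walk [17]. Private rounding by partial colorings, for fair division, appears in [18].
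- The lower bounds adapt packing [19] and Hadamard reconstruction [20] arguments.

### B. Theory

Throughout, $\Phi$ is the standard normal distribution function, $|\cdot|$ is the Euclidean norm, and $C$ denotes a universal constant that may change from line to line.

**Definition 1.** *Gaussian differential privacy:* Two laws $P,Q$ are *$\mu$-close* if
$$\mathbb E_Q f\le\Phi\big(\Phi^{-1}(\mathbb E_P f)+\mu\big)$$
for every measurable $f$ with values in $[0,1]$, and likewise with $P$ and $Q$ exchanged. A mechanism is *$\mu$-GDP* if adjacent inputs give $\mu$-close output laws.

**Proposition 1.** *Standard properties [3]:*

1. Closeness is preserved by post-processing and by mixing over an independent random variable. Its parameter adds along a chain of laws. Laws that are $\mu$-close have total variation distance at most $\mu/2$.
2. The laws $\mathcal N(v,\sigma^2\mathrm{Id})$ and $\mathcal N(v',\sigma^2\mathrm{Id})$ are $(|v-v'|/\sigma)$-close.
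3. An adaptive composition of $\mu_t$-GDP mechanisms is $(\sum_t\mu_t^2)^{1/2}$-GDP.
4. A $\mu$-GDP mechanism is $(\epsilon,\delta)$-differentially private with $\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$.

For $\epsilon\le1$ and $\delta\le1/2$, our upper bounds therefore give $(\epsilon,\delta)$-privacy on setting $\mu=\epsilon/(3\sqrt{\log(1/\delta)})$.

**Proposition 2.** *Log-concave sampling [11, Theorem 4.1]:* Let $F,F'$ be $\alpha$-strongly convex on $\mathbb R^m$, and let $F-F'$ be $a$-Lipschitz. Then the laws with densities proportional to $e^{-F}$ and $e^{-F'}$ are $(a/\sqrt\alpha)$-close.

We also need the continuous-time form of the Gaussian mechanism. Recall that $dX=F(X)\,dt+\sigma\,dB$ has a weak solution, unique in law, whenever $F$ is measurable with at most linear growth [21, Section 5.3].

**Lemma 1.** Let $F,F'$ be two such drifts, with $|F-F'|\le a$ everywhere. The laws of the two solutions on $[0,1]$, started at the same point, are $(a/\sigma)$-close.

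*Proof.* Call the laws $P,Q$, and put $\mu=a/\sigma$. By Girsanov's theorem, $dQ/dP=\exp(Z_1-\langle Z\rangle_1/2)$ for a continuous $P$-martingale $Z$ with $Z_0=0$ and $\langle Z\rangle_1\le\mu^2$. With an independent standard normal $g$, set
$$Z'=Z_1+(\mu^2-\langle Z\rangle_1)^{1/2}g.$$
For every real $s$,
$$\mathbb E e^{sZ'}=e^{s^2\mu^2/2}\,\mathbb E e^{sZ_1-s^2\langle Z\rangle_1/2}=e^{s^2\mu^2/2},$$
so $Z'\sim\mathcal N(0,\mu^2)$. Integrating out $g$ gives $\mathbb E_Qf=\mathbb E[fe^{Z'-\mu^2/2}]$. For a given value of $\mathbb E_Pf$, the right side is largest when $f$ is the indicator of an upper tail of $Z'$. It then equals $\Phi(\Phi^{-1}(\mathbb E_Pf)+\mu)$. The argument is symmetric in $P$ and $Q$. ∎

## III. The routing game

The public data of the game are:

- a directed graph with $m$ edges;
- for each edge $e$, a non-decreasing, $L_e$-Lipschitz cost $c_e:\mathbb R_+\to\mathbb R_+$;
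- finitely many origin-destination pairs $i$, each with a nonempty set $\mathcal P_i$ of admissible routes of at most $h$ edges.

We identify a route with its incidence vector $p\in\{0,1\}^m$. The upper bounds use nothing else about the graph, so they hold for all congestion games. Define
$$R=\max_i\max_{p\in\mathcal P_i}\sum_{e\in p}L_e .$$
In the upper bounds we assume $L_e>0$; raising zero constants to $R/h$ at most doubles $R$. We extend $c_e$ to negative arguments by the value $c_e(0)$. In statements specific to affine costs, we use the affine extension instead.

The private parameter is the demand vector $\theta\ge0$, where $\theta_i$ is the mass traveling on pair $i$. All populations will follow the same rule, so only their total demand matters. The unit of mass is the amount to be protected.

**Assumption 1.** There is a public bound $n\ge1$ such that $\|\theta\|_1\le n$.

**Definition 2.** Demands $\theta,\theta'$ are *adjacent* if $\|\theta-\theta'\|_1\le2$.

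This covers adding, removing or relocating one unit. The relation in [1] allows each of $I$ pairs to change by $c$, and is covered by taking the unit to be $cI/2$.

Let $L=\mathrm{diag}(L_e)$. We measure flows by $\|v\|=|L^{1/2}v|$ and cost vectors by $\|y\|_*=|L^{-1/2}y|$. Every route satisfies
$$\|p\|\le\sqrt R,\qquad \sum_{e\in p}\sqrt{L_e}\le\sqrt{hR}.\tag{1}$$

### A. Approximate equilibria and best responses

An allocation $x$ consists of a distribution $x_i$ on each $\mathcal P_i$. It induces the edge flows $\phi=\sum_i\theta_i\sum_px_i(p)\,p$ and the route costs $\ell_p=\langle p,c(\phi)\rangle$.

**Definition 3.** *Equilibrium gap:*
$$\mathrm{gap}_i(x)=\max_{p:\,x_i(p)>0}\ell_p-\min_{q\in\mathcal P_i}\ell_q .$$

If all gaps vanish, $x$ is a Nash (Wardrop) equilibrium. The gap is evaluated at the true costs, and concerns the worst route in use.

For $y\in\mathbb R^m$, let $p_i(y)$ minimize $\langle p,y\rangle$ over $\mathcal P_i$, with ties broken in a fixed order. Let $b_\theta(y)=\sum_i\theta_ip_i(y)$. For adjacent $\theta,\theta'$ and all $y,y'$,
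$$\|b_\theta(y)\|\le n\sqrt R,\qquad\|b_\theta(y)-b_{\theta'}(y)\|\le2\sqrt R,\tag{2}$$
$$\langle b_\theta(y)-b_\theta(y'),\,y-y'\rangle\le0.\tag{3}$$
Here (2) follows from (1). Inequality (3) follows by adding the optimality conditions for $p_i(y)$ and $p_i(y')$.

**Lemma 2.** Suppose every route used by $x_i$ equals $p_i(y)$ for some $y$ in a set $\mathcal Y$. Then
$$\mathrm{gap}_i(x)\le2\sup_{y\in\mathcal Y}\max_{p\in\mathcal P_i}|\langle p,c(\phi)-y\rangle| .$$

*Proof.* If $p=p_i(y)$ and $q\in\mathcal P_i$, then $\ell_p-\ell_q\le\langle p-q,c(\phi)-y\rangle$. ∎

## IV. Signal dynamics and convergence to approximate equilibria

We describe two ways to generate the signal. The first requires the operator to know $\theta$, and gives the sharp bound. The second requires only link counts. From here on, $\mu\in(0,1]$ and $\beta\in(0,1/2]$.

### A. Stationary dynamics

Let $\tilde c_e(u)=c_e(u)+L_eu/n$. This is an increasing bijection of $\mathbb R$, and its inverse $U_e$ has difference quotients in $[1/(2L_e),\,n/L_e]$. Define the dual potential
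$$\Psi_\theta(y)=\sum_e\int_0^{y_e}U_e(s)\,ds-\sum_i\theta_i\min_{p\in\mathcal P_i}\langle p,y\rangle .$$
It is $\tfrac12$-strongly convex for $\|\cdot\|_*$, and its gradient is $U(y)-b_\theta(y)$ almost everywhere.

Fix $\sigma>0$. The operator draws $Y_0$ from the density $\pi_\theta\propto\exp(-2\Psi_\theta/\sigma^2)$ and publishes the path
$$dY_t=L\big(b_\theta(Y_t)-U(Y_t)\big)\,dt+\sigma L^{1/2}dB_t,\qquad0\le t\le1,\tag{4}$$
where $B$ is a standard Brownian motion in $\mathbb R^m$. Pair $i$ uses the allocation
$$x_i(p)=\int_0^1\mathbf 1\{p_i(Y_t)=p\}\,dt.\tag{5}$$
Thus $\phi=\int_0^1b_\theta(Y_t)\,dt$.

The drift in (4) can be of order $n$, and it couples all edges. Nevertheless, its integral
$$A_t=\int_0^tL\big(b_\theta(Y_s)-U(Y_s)\big)\,ds$$
has a simple description.

**Lemma 3.** *Forward-backward decomposition (cf. [13]):* There is a standard Brownian motion $B'$ in $\mathbb R^m$, generally dependent on $B$, such that for all $t\in[0,1]$,
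$$Y_t-Y_0=\tfrac\sigma2L^{1/2}(B_t-B'_t),\qquad A_t=-\tfrac\sigma2L^{1/2}(B_t+B'_t).$$

*Proof.* We first check that $\hat Y_s=Y_{1-s}$ has the same law as $Y$. In the coordinates $L^{-1/2}y$, equation (4) is a Langevin diffusion started from its Gibbs measure. Reversibility is classical when the potential has a Lipschitz gradient.

To reduce to that case, mollify the piecewise linear part of $\Psi_\theta$. This gives potentials $\Psi^k\to\Psi_\theta$ uniformly, with Gibbs measures $\pi^k$. The differences $\nabla\Psi^k-\nabla\Psi_\theta$ are uniformly bounded and tend to zero almost everywhere. By Girsanov's theorem and Fubini's theorem, the relative entropy of the law of $Y$ with respect to the $k$th stationary path law is
$$\mathrm{KL}(\pi_\theta\,\|\,\pi^k)+\frac1{2\sigma^2}\int_0^1\mathbb E\|\nabla\Psi^k(Y_t)-\nabla\Psi_\theta(Y_t)\|^2\,dt.$$
Each $Y_t$ has a density, so this tends to zero. The path laws converge in total variation, and reversibility passes to the limit.

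It follows that the process $\hat B$ defined by
$$\sigma L^{1/2}\hat B_s=\hat Y_s-\hat Y_0-\int_0^sL\big(b_\theta(\hat Y_r)-U(\hat Y_r)\big)\,dr$$
is a standard Brownian motion. So is $B'_t=\hat B_1-\hat B_{1-t}$. By (4) and by this definition,
$$\sigma L^{1/2}B_t=Y_t-Y_0-A_t,\qquad\sigma L^{1/2}B'_t=Y_0-Y_t-A_t.$$
Subtracting and adding these identities proves the lemma. ∎

**Proposition 3.** *Gap of the stationary dynamics:* For each pair $i$, with probability at least $1-\beta$,
$$\mathrm{gap}_i(x)\le2R+8\sigma\sqrt R\,\Big(2\sqrt h+\sqrt{2\log(8|\mathcal P_i|/\beta)}\Big).$$
If the costs are affine, the term $2\sqrt h$ can be omitted.

*Proof.* Put $\bar u=\int_0^1U(Y_t)\,dt$, so that $A_1=L(\phi-\bar u)$. Write $B^*_e=\sup_t|B_{t,e}|$, and define $B'^*_e$ similarly.

By monotonicity, $\tilde c_e(\bar u_e)$ lies between the minimum and the maximum of $Y_{t,e}$ over $t$. Lemma 3 therefore gives, for every $t$,
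$$|\tilde c_e(\bar u_e)-Y_{t,e}|\le\sigma\sqrt{L_e}\,(B^*_e+B'^*_e).$$
Since $\tilde c_e$ is $2L_e$-Lipschitz, the same lemma gives
$$|\tilde c_e(\phi_e)-\tilde c_e(\bar u_e)|\le2|A_{1,e}|\le\sigma\sqrt{L_e}\,(B^*_e+B'^*_e).$$
Finally, $0\le\phi_e\le n$ implies $|c_e(\phi_e)-\tilde c_e(\phi_e)|\le L_e$. Hence
$$\sup_t|c_e(\phi_e)-Y_{t,e}|\le L_e+2\sigma\sqrt{L_e}\,(B^*_e+B'^*_e).\tag{6}$$

For a route $p$, the sum $\sum_{e\in p}\sqrt{L_e}B^*_e$ is a supremum of centered Gaussian variables of variance at most $R$. Its mean is at most $2\sqrt{hR}$, by Doob's inequality and (1). By Gaussian concentration, it exceeds $\sqrt R(2\sqrt h+r)$ with probability at most $e^{-r^2/2}$. The same holds for $B'$. A union bound over $\mathcal P_i$, together with (6) and Lemma 2, proves the first claim.

For affine costs, there is a diagonal matrix $D$ with entries in $(0,2]$ such that
$$\tilde c(\phi)-Y_t=DA_1+\int_0^1(Y_s-Y_t)\,ds.$$
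By Lemma 3, $\sup_t|\langle p,\tilde c(\phi)-Y_t\rangle|$ is at most
$$\tfrac\sigma2|\langle L^{1/2}Dp,B_1\rangle|+\sigma\sup_t|\langle L^{1/2}p,B_t\rangle|$$
plus the same expression in $B'$. Each of these four terms exceeds $\sigma\sqrt R\,r$ with probability at most $2e^{-r^2/2}$. A union bound and Lemma 2 finish the proof. ∎

### B. Online learning model

Now suppose the operator does not know $\theta$. Fix positive integers $W,K$, and set $\eta=1/W$ and $T=KW$.

> **Algorithm 1.** *Day-to-day dynamics with noise level $\sigma$.*
>
> Publish $y^0=c(0)$. For $t=0,\dots,T-1$:
>
> 1. Let $b^t=b_\theta(y^t)$. Publish $\hat b^t=b^t+\sigma\sqrt W L^{-1/2}g^t$, with a fresh $g^t\sim\mathcal N(0,\mathrm{Id})$.
> 2. On each edge, solve $c_e(u_e^{t+1})+\eta L_eu_e^{t+1}=y_e^t+\eta L_e\hat b_e^t$. Publish $y^{t+1}=c(u^{t+1})$.
>
> Let $x_i$ be the empirical distribution of $p_i(y^t)$ over $T-W\le t<T$.

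Each equation in step 2 has a unique solution, because its left side is an increasing bijection. The published costs are nonnegative.

The algorithm describes drivers with inertia. Divide each demand into $W$ equal cohorts, all initially on $p_i(y^0)$. In round $t$, cohort $t\bmod W$ moves to $p_i(y^t)$. If $\phi^t$ is the physical flow after that round, then $b^0=\phi^0$ and, for $t\ge1$,
$$b^t=W(\phi^t-\phi^{t-1})+b^{\max(t-W,0)}.$$
Link counts therefore suffice to run the algorithm, and $x$ is the actual state of traffic after the last round. The drivers then keep their routes, and no further measurement is needed.

### C. Sensitivity analysis of the update

This chain need not be reversible. We use instead the fact that it is almost a contraction. Put $\rho=1/(1+\eta)$ and $\kappa=n\sqrt{R\eta}$.

**Lemma 4.** Run the update twice with the same demand, from any $y^0,y'^0$ and with any noise sequences $g,g'$. Then
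$$\|y^t-y'^t\|_*\le\kappa+\rho^t\|y^0-y'^0\|_*+\sigma\Big(\sum_{s<t}|g^s-g'^s|^2\Big)^{1/2}.$$

*Proof.* Write step 2 as $y^{t+1}=J(y^t+\eta L\hat b^t)$. When $c_e(u)$ increases by $a$, the term $\eta L_eu$ increases by at least $\eta a$. So $J$ acts on each coordinate as a $\rho$-Lipschitz function.

Let $\Delta_t=\|y^t-y'^t\|_*$. The vectors $b^t,b'^t$ are nonnegative, so (2) gives $\|b^t-b'^t\|^2\le2n^2R$. With (3), this yields
$$\|y^t-y'^t+\eta L(b^t-b'^t)\|_*\le\sqrt{\Delta_t^2+2\eta\kappa^2}\le(1+\eta)\kappa+(\Delta_t-\kappa)_+.$$
The last inequality holds at $\Delta_t=\kappa$. It extends to all $\Delta_t$ because the square root is increasing and 1-Lipschitz in $\Delta_t$. Consequently,
$$(\Delta_{t+1}-\kappa)_+\le\rho\big((\Delta_t-\kappa)_++\sigma\sqrt\eta\,|g^t-g'^t|\big).$$
Iterate, and apply Cauchy–Schwarz with $\eta\sum_{k\ge1}\rho^{2k}\le1$. ∎

**Lemma 5.** Suppose $\kappa\le\sigma$ and $K\ge2+\log_2(mW)$. Let $y^\circ=\mathbb Ey^T$. For $T-W\le t\le T$, every edge $e$, and every $r\ge0$,
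$$P\big(|y^t_e-y^\circ_e|>(3+r)\sigma\sqrt{L_e}\big)\le2e^{-r^2/2}.$$

*Proof.* View $F=y_e^t/\sqrt{L_e}$ as a function of the noise. By Lemma 4, $|F(g)-F(g')|\le\kappa+\sigma|g-g'|$. The function $\inf_{g'}\{F(g')+\sigma|g-g'|\}$ is $\sigma$-Lipschitz and lies between $F-\kappa$ and $F$. Gaussian concentration gives
$$P(|F-\mathbb EF|>\kappa+\sigma r)\le2e^{-r^2/2}.$$

It remains to show that $\|\mathbb Ey^t-y^\circ\|_*\le2\sigma$. Since $J(y^0)=y^0$,
$$\|y^{s+1}-y^0\|_*\le\rho\big(\|y^s-y^0\|_*+\eta\|\hat b^s\|\big).$$
Also, $\mathbb E\|\hat b^s\|\le n\sqrt R+\sigma\sqrt{mW}\le2\sigma\sqrt{mW}$. By induction, $\mathbb E\|y^s-y^0\|_*\le2\sigma\sqrt{mW}$ for all $s$.

Now $y^T$ is obtained from $y^{T-t}$ by $t$ updates. Applying the same $t$ noise vectors to $y^0$ produces a copy of $y^t$. Lemma 4 then gives
$$\|\mathbb Ey^t-y^\circ\|_*\le\kappa+2\rho^t\sigma\sqrt{mW}\le2\sigma,$$
where we used $\rho^W\le1/2$ and $t\ge(K-1)W$. ∎

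The vector $y^\circ$ need not be close to the exact equilibrium costs. It is enough that the last $W$ signals agree with the traffic they induce.

**Proposition 4.** *Gap of the day-to-day dynamics:* Under the hypotheses of Lemma 5, with probability at least $1-\beta$,
$$\max_i\mathrm{gap}_i(x)\le10\sigma\sqrt{hR}\,(3+r),\qquad r=\sqrt{2\log(2m(W+2)/\beta)}.$$

*Proof.* Define
$$\bar u=\frac1W\sum_{t=T-W+1}^Tu^t,\qquad\bar g=\frac1{\sqrt W}\sum_{t=T-W}^{T-1}g^t,\qquad\omega_e=(3+r)\sigma\sqrt{L_e}.$$
The vector $\bar g$ is standard normal. By Lemma 5 and a union bound, with probability at least $1-\beta$ we have $|\bar g_e|\le r$ and $|y_e^t-y_e^\circ|\le\omega_e$ for all $e$ and all $T-W\le t\le T$. We work on this event.

Step 2 reads $y^{t+1}-y^t=\eta L(\hat b^t-u^{t+1})$. Summing over the last $W$ rounds gives
$$L(\phi-\bar u)=y^T-y^{T-W}-\sigma L^{1/2}\bar g.$$
Hence $|c_e(\phi_e)-c_e(\bar u_e)|\le3\omega_e$. Monotonicity gives $|c_e(\bar u_e)-y^\circ_e|\le\omega_e$. So $|c_e(\phi_e)-y^t_e|\le5\omega_e$ throughout these rounds. Lemma 2 and (1) complete the proof. ∎

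## V. Differential privacy of the routing game

We can now choose the noise levels and state the main results. In both theorems, the allocations are functions of the published signal, so they may be published as well.

**Theorem 1.** *Optimal private signal:* With $\sigma=5\sqrt R/\mu$, the map $\theta\mapsto(Y_t)_{0\le t\le1}$ is $\mu$-GDP. For every demand and every pair $i$, with probability at least $1-\beta$, the allocation (5) satisfies
$$\mathrm{gap}_i(x)\le C\,\frac R\mu\sqrt{h+\log(|\mathcal P_i|/\beta)}.$$
For affine costs, the term $h$ can be omitted.

*Proof.* Fix adjacent $\theta,\theta'$, and work in the coordinates $L^{-1/2}y$. The functions $2\Psi_\theta/\sigma^2$ and $2\Psi_{\theta'}/\sigma^2$ are $\sigma^{-2}$-strongly convex. By (1), their difference is $(4\sqrt R/\sigma^2)$-Lipschitz. Proposition 2 shows that $Y_0$ is $(4\sqrt R/\sigma)$-GDP.

By (2), the two drifts differ by at most $2\sqrt R$. Given $Y_0$, the path is therefore $(2\sqrt R/\sigma)$-GDP by Lemma 1. Composition gives the parameter $\sqrt{20R}/\sigma\le\mu$. The gap bound is Proposition 3. ∎

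**Theorem 2.** *Private learning from link counts:* Set
$$W=\lceil\mu^2n^2\rceil,\qquad K=2+\lceil\log_2(mW)\rceil,\qquad\sigma=2\sqrt{RK}/\mu.$$
The entire published history of Algorithm 1 is $\mu$-GDP. With probability at least $1-\beta$,
$$\max_i\mathrm{gap}_i(x)\le C\,\frac{R\sqrt h}\mu\log\frac{mn}\beta .$$

*Proof.* The earlier releases determine $y^t$. Given them, $L^{1/2}\hat b^t$ is a Gaussian mechanism with sensitivity $2\sqrt R$ and standard deviation $\sigma\sqrt W$. Composing the $KW$ rounds gives the parameter $2\sqrt{RK}/\sigma=\mu$. Since $\kappa\le\sqrt R/\mu\le\sigma$, Proposition 4 applies. ∎

## VI. Atomic drivers

Suppose now that there are $n$ drivers. Driver $j$ has a private pair $i_j$ and a private weight $w_j\in(0,1]$, and must take a single route. A mechanism is *jointly $\mu$-GDP* if, whenever one driver's data change, the laws of the public messages together with all other drivers' outputs are $\mu$-close.

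Sampling routes independently from $x$ could perturb the flows by order $\sqrt n$. We avoid this loss with a private rounding procedure.

### A. Private rounding

Let $\nu$ be a finitely supported distribution on the Euclidean unit ball of $\mathbb R^m$, with mean $\bar\nu$. For $z\in\mathbb R^m$, define the tilt
$$\nu^z(v)=\nu(v)\big(1-\langle v-\bar\nu,z\rangle\big)$$
if $|\langle v,z\rangle|\le1/16$ for every atom $v$. We then call the tilt *active*, and its mean is $\bar\nu-\mathrm{Cov}(\nu)z$. Otherwise, set $\nu^z=\nu$. In both cases $\nu^z$ is a probability distribution, $\nu^z\le\frac98\nu$, and $|\overline{\nu^z}-\bar\nu|\le\frac18$.

Suppose driver $j$ holds such a distribution $\nu_j$, with at most $S$ atoms. Put
$$N=\lceil8\log(4n/\beta)\rceil,\qquad\tau=5\sqrt N/\mu,$$
$$\Lambda=\log\big(12Nn(nS+m)/\beta\big),\qquad\lambda=2100\Lambda+46\tau\sqrt\Lambda .$$
In each phase below, a driver commits half of her probability to a sample. She uses the other half to help cancel the aggregate sampling error.

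> **Algorithm 2.** *Rounding.* Repeat for $N$ phases:
>
> 1. Each driver independently draws $v_j\sim\nu_j$. Define $a_j(z)=v_j+\overline{\nu_j^z}-2\bar\nu_j$, and set $z^0=0$.
> 2. For $t=0,\dots,n-1$, draw a fresh $g^t\sim\mathcal N(0,\mathrm{Id})$ and publish
> $$z^{t+1}=z^t+\frac1{\lambda n}\Big(\sum_ja_j(z^t)+\tau\sqrt n\,g^t\Big).$$
> 3. Each driver replaces $\nu_j$ by $\frac12\delta_{v_j}+\frac1{2n}\sum_{t<n}\nu_j^{z^t}$.
>
> Finally, each driver draws her output $v_j^*$ from her current distribution.

**Proposition 5.** Algorithm 2 is jointly $\mu$-GDP, and each $v_j^*$ is an atom of the initial $\nu_j$. With probability at least $1-\beta$, the initial means satisfy
$$\Big\|\sum_j(v_j^*-\bar\nu_j)\Big\|_\infty\le N\lambda+1\le\frac C\mu\log^2\frac{nmS}\beta .$$

*Proof.* The supports never grow, which proves the claim about atoms.

*Privacy.* Condition on the drivers' independent random seeds. Each driver's state is then a function of her own input and the public history. Since $|a_j|\le17/8$, each of the $Nn$ sums in step 2 has sensitivity at most $5$. The history is therefore GDP with parameter $5\sqrt N/\tau=\mu$. The other drivers' outputs are obtained from it by post-processing. Mixing over the seeds preserves the guarantee.

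*Movement of the mean.* Condition on the past at the start of a phase. Summing step 2 shows that the phase changes $\sum_j\bar\nu_j$ by exactly
$$\frac1{2n}\sum_{t<n}\sum_ja_j(z^t)=\tfrac12(\lambda z^n-\tau\bar g),\qquad\bar g=\frac1{\sqrt n}\sum_{t<n}g^t.\tag{7}$$

Let $\xi=\sum_j(v_j-\bar\nu_j)$. Its covariance is $\Sigma=\sum_j\mathrm{Cov}(\nu_j)\preceq n\,\mathrm{Id}$. With $\alpha=1/(\lambda n)$, consider the linear recursion
$$\tilde z^{t+1}=\tilde z^t+\alpha(\xi-\Sigma\tilde z^t+\tau\sqrt n\,g^t),\qquad\tilde z^0=0.$$
It agrees with step 2 as long as all tilts are active. For $t\le n$ we have $\tilde z^t=G_t\xi+\zeta^t$, where
$$G_t=\alpha\sum_{s<t}(\mathrm{Id}-\alpha\Sigma)^s$$
and $\zeta^t$ is centered Gaussian with covariance at most $(\tau/\lambda)^2\,\mathrm{Id}$. Moreover,
$$0\preceq G_t\preceq\mathrm{Id}/\lambda,\qquad G_t\Sigma=\mathrm{Id}-(\mathrm{Id}-\alpha\Sigma)^t\preceq\mathrm{Id}.$$
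These matrices commute, so $G_t\Sigma G_t\preceq\mathrm{Id}/\lambda$.

Fix $v$ with $|v|\le1$. Then $\langle v,G_t\xi\rangle$ is a sum of independent centered terms, each bounded by $2/\lambda$, with total variance at most $1/\lambda$. Bernstein's inequality and the Gaussian tail bound give
$$P\big(|\langle v,G_t\xi\rangle|>\tfrac1{32}\big)\le2e^{-\lambda/2100}\le2e^{-\Lambda},$$
$$P\big(|\langle v,\zeta^t\rangle|>\tfrac1{32}\big)\le2e^{-\lambda^2/(2048\tau^2)}\le2e^{-\Lambda}.$$
Likewise, $P(\tau|\bar g_e|>\lambda/32)\le2e^{-\Lambda}$ for each coordinate $e$.

Take a union bound over phases, times, the at most $nS$ atoms, and the $m$ coordinate vectors. The total failure probability is at most $6Nn(nS+m)e^{-\Lambda}=\beta/2$. Outside this event, induction on $t$ shows that all tilts are active and $z^t=\tilde z^t$. In particular $\|z^n\|_\infty\le1/16$. By (7), each phase moves the total mean by at most $\lambda$ in every coordinate.

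*Concentration on one atom.* Let $Q(\nu)$ be the probability that two independent draws from $\nu$ differ. Step 3 has the form $\nu'=\frac12\delta_v+\frac12\nu''$, where $v\sim\nu$ and $\nu''\le\frac98\nu$. Thus
$$Q(\nu')\le\tfrac9{16}\big(1-\nu(v)\big)+\tfrac{81}{256}Q(\nu).$$
Averaging over $v$ gives $\mathbb EQ(\nu')\le(15/16)^2Q(\nu)$.

After $N$ phases, $\mathbb EQ\le e^{-N/8}\le\beta/(4n)$ for each driver. A draw from $\nu$ has expected distance at most $2Q(\nu)$ from its mean. By Markov's inequality, with probability at least $1-\beta/2$, the distances of the outputs from their final means sum to at most $1$. Combining this with the bound on the movement of the mean proves the proposition. ∎

### B. Pure Nash equilibria

**Theorem 3.** *Private pure equilibria:* There is a jointly $\mu$-GDP mechanism that assigns one route to each driver so that, with probability at least $1-\beta$, no driver can reduce her route cost by more than
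$$C\,\frac{R\sqrt h}\mu\log^2\frac{mn}\beta$$
through a unilateral deviation. It uses $\mathrm{poly}(n,m,\log(1/\beta))$ arithmetic operations, random draws, shortest-route computations, and solutions of scalar monotone equations.

*Proof.* Let $\theta_i=\sum_{j:\,i_j=i}w_j$. Changing one driver produces an adjacent demand. Run Algorithm 1 as in Theorem 2, with parameters $\mu/2$ and $\beta/2$, to obtain $x$ and its flow $\phi$.

Let $\nu_j$ be the law of $w_jL^{1/2}p/\sqrt R$ for $p\sim x_{i_j}$. It lies on the unit ball and has at most $W\le n^2$ atoms. Given the public history, it depends only on the data of driver $j$. Run Algorithm 2 with parameters $\mu/2$ and $\beta/2$, and assign to driver $j$ the route corresponding to $v_j^*$. Joint privacy follows by composition.

Let $\phi'$ be the resulting flow, and let $\Gamma$ be the bound in Proposition 5. Then $\sqrt{L_e}\,|\phi'_e-\phi_e|\le\sqrt R\,\Gamma$ for all $e$. By (1), every route cost changes by at most $R\sqrt h\,\Gamma$.

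Each assigned route lies in the support of $x_{i_j}$. At $\phi'$, it is therefore within $\mathrm{gap}_{i_j}(x)+2R\sqrt h\,\Gamma$ of the cheapest admissible route. A driver who moves to a route cannot lower its cost by joining it, so this also bounds her gain from deviating. The operation count follows from the two algorithms, since only the at most $n$ occupied pairs need shortest routes. ∎

When $L_e=O(1/n)$, we have $R=O(h/n)$, and the error is $\tilde O(h^{3/2}/(\mu n))$.

## VII. Examples showing optimality

In both examples, a distinguished pair $0$ has unit mass, and every other pair has a single route. We assume only that $x_0$ is $\mu$-GDP as a function of the other demands. This covers every private public signal, whatever dynamics produce it.

The arguments also apply to jointly private mechanisms for atomic drivers. All masses below are integers, and absent drivers can be placed on an isolated edge.

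**Theorem 4.** *Parallel routes:* Let $M\ge2$ and $\beta\le1/50$. There is an affine game with $h=2$ and $|\mathcal P_0|=M$, in which all paths are admissible, such that every such mechanism has, for some demand,
$$P\Big(\mathrm{gap}_0\ge\frac R{6\mu}\sqrt{\log(M/\beta)}\Big)\ge\beta .$$

*Proof.* Route $k$ of pair $0$ goes from $o$ through $v_k$ to $d$. Its first edge has cost zero, and its second has cost $Ru$. Pair $k$ travels from $v_k$ to $d$. Put
$$s=\Phi^{-1}(1-1/M)+\Phi^{-1}(1-\beta)\ge2,\qquad a=\lfloor s/\mu\rfloor\ge2 .$$

First give mass $a$ to every pair $k\ge1$. Some route $k$ then has $\mathbb Ex_0(k)\le1/M$. Now remove the mass of that pair $k$, which takes at most $a$ adjacency steps. Under the new demand,
$$\mathbb Ex_0(k)\le\Phi\big(\Phi^{-1}(1/M)+a\mu\big)\le1-\beta .$$
With probability at least $\beta$, pair $0$ therefore uses another route. That route costs at least $Ra$, while route $k$ costs at most $R$. The gap is then at least $R(a-1)\ge Rs/(4\mu)$.

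Finally, $1-\Phi(z)\ge e^{-(z+1)^2/2-1}$ for $z\ge0$. Applying this to both terms of $s$ gives $\log(M/\beta)\le s^2/2+s+3\le2s^2$. ∎

**Corollary 1.** *The price of privacy:* Consider the smallest bound on the expected gap of a pair that $\mu$-GDP signals can guarantee over a class of games with a given $R$, for all demands.

1. For affine games with $|\mathcal P_i|\le M$, where $M\ge2$, it is $\Theta(R\sqrt{\log M}/\mu)$.
2. For all games with $h\le D$ and $|\mathcal P_i|\le2^D$, where $D\ge2$ is an integer, it is $\Theta(R\sqrt D/\mu)$.

*Proof.* Integrate the tail bound of Theorem 1, and apply Theorem 4 with $\beta=1/50$. ∎

The second example shows that the factor $\sqrt h$ is needed already on networks with $2h$ edges. Here the background drivers are restricted to prescribed routes.

**Theorem 5.** *A chain of parallel edges:* Let $h$ be a power of two, and let $\mu\le1/4$. There is an affine game with $2h$ edges such that every such mechanism has, for some demand of total mass at most $1+h/(4\mu)$,
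$$\mathbb E\,\mathrm{gap}_0\ge\frac{R\sqrt h}{46\mu}-R .$$

*Proof.* Take $h$ consecutive layers, each with two parallel edges $e_j^+,e_j^-$ of cost $Ru/h$. Pair $0$ may use every path. Let $H$ be a Hadamard matrix of order $h$. For each $k$, introduce two pairs $(k,\pm)$, whose single route uses the edge of sign $\pm H_{kj}$ in layer $j$.

Draw $s$ uniformly from $\{\pm1\}^h$, and place mass $a=\lfloor1/(4\mu)\rfloor\ge1/(8\mu)$ on each pair $(k,s_k)$. The background flow on $e_j^\pm$ is $\frac a2\big(h\pm(H^\top s)_j\big)$.

Suppose pair $0$ puts a fraction $(1+w_j)/2$ of its mass on $e_j^+$. Its own mass adds between $0$ and $R$ to each route cost. Comparing its average cost with that of its best route gives
$$\mathrm{gap}_0\ge\frac{Ra}{2h}\big(\|H^\top s\|_1+\langle Hw,s\rangle\big)-R .$$
Khintchine's inequality gives $\mathbb E\|H^\top s\|_1\ge h^{3/2}/\sqrt2$.

Let $\hat s=\mathbb E[s\mid w]$. Then $\mathbb E|\hat s_k|$ is the total variation distance between the laws of $w$ given $s_k=1$ and given $s_k=-1$. Flipping $s_k$ takes $a$ adjacency steps, so this distance is at most $a\mu/2\le1/8$. Hence $\mathbb E|\hat s|^2\le h/8$. Since $|Hw|\le h$,
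$$|\mathbb E\langle Hw,s\rangle|=|\mathbb E\langle Hw,\hat s\rangle|\le h^{3/2}/\sqrt8 .$$
Averaged over $s$, the expected gap is thus at least $Ra\sqrt h/(4\sqrt2)-R$. Some $s$ attains this bound. ∎

Take $R=h/n$, $\mu\le1/100$ and $n\ge h/\mu$. Theorem 5 then gives the lower bound $\Omega(h^{3/2}/(\mu n))$ for atomic drivers. So Theorem 3 is optimal up to its logarithmic factors, and the same example shows this for Theorem 2.

## VIII. Conclusion

We determined, up to a universal constant, the worst-case equilibrium gap that privacy of origins and destinations imposes on a routing game. The gap depends on the sensitivity, length and number of a driver's routes. It does not depend on the amount of traffic or the extent of the surrounding network. Up to logarithmic factors, the same gap can be reached from link counts alone, and with indivisible drivers.

Three questions remain open. We do not know whether the term $h$ is necessary for nonlinear costs when $\log|\mathcal P_i|$ is much smaller than $h$. We do not know whether the logarithmic factors in Theorems 2 and 3 can be removed. Finally, Algorithm 1 uses about $\mu^2n^2$ rounds, and a practical day-to-day protocol would need far fewer.
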